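\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\tr}{{\mathsf T}}
\newcommand{\SOS}{\mathit{SOS}}
\newcommand{\SSOS}{\mathit{SSOS}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}

\title{\LARGE \bf
Converse Lyapunov theorems for sparse sum-of-squares (SOS) optimization:
Stability certificates of linear size for polynomial networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

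\begin{document}
\maketitle

\begin{abstract}
Sparse sum-of-squares (SSOS) optimization can prove the stability of large polynomial networks, provided that one guesses a Lyapunov function with a suitable sparsity pattern. We determine when such certificates exist. For exponential stability in the maximum norm, we give a procedure that is complete on every graph of bounded degree. It consists of $n$ uncoupled semidefinite programs, one for each state, whose size does not depend on $n$, and it recovers the decay rate and the overshoot to any accuracy. For the Euclidean norm, we bound the worst-case degree and number of variables per SOS term, from above and below, by multiples of an isoperimetric parameter of the graph. This parameter is bounded for chains, lattices and planar graphs, and is of order $n$ for expanders. The lower bound also covers dense certificates. Consequently, on any family of bounded-degree graphs for which dense SOS programs of fixed degree are complete, SSOS programs of linear size are complete too.
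\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Sum-of-squares (SOS) optimization turns the search for a Lyapunov function of a polynomial system into a semidefinite program (SDP)~\cite{parrilo,prajna}. This SDP becomes too large to solve when the number of states $n$ is more than moderate, which excludes most networked systems.

Two remedies are widely used. One replaces positive semidefinite Gram matrices by (scaled) diagonally dominant ones~\cite{ahmadi}. The other, sparse SOS (SSOS) optimization, uses sums of SOS polynomials that involve few variables each~\cite{waki,lasserre}. Zheng, Fantuzzi and Papachristodoulou~\cite{zheng} proved that the second is less conservative for correlatively sparse polynomials, and found it much faster in the stability analysis of a chain of cubic systems. Their Lyapunov function, however, was structured by hand. They closed with the problem of finding a general procedure that leads from sparse dynamics to sparse SOS conditions. The difficulty is that the sparsity must be present in the Lyapunov function, which is unknown.

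Existing theory does not say whether such a procedure can be complete, meaning that it succeeds for all stable networks. Converse theorems provide polynomial and SOS Lyapunov functions for exponentially stable systems~\cite{peet,peetpapa,zhao}, and can preserve the decay rate~\cite{jagt}, but they do not give sparse certificates for the derivative. Vector Lyapunov functions and decomposition methods~\cite{bellman,anderson,kundu} scale well but are only sufficient. Sparse relaxations with convergence guarantees~\cite{schlosser} need subsystems that evolve independently of the rest, and a bidirectional chain has none. The closest converse result that we know is the small-gain theorem of~\cite{noroozi} for discrete-time infinite networks. It is necessary for exponential stability, but its conditions involve the solution over several time steps and not only the equations.

In this paper we solve the problem for networks of bounded degree. The answer depends on the norm. If the network is exponentially stable in the maximum norm, as in string stability~\cite{swaroop}, then $n$ uncoupled SDPs of bounded size prove it, on \emph{every} graph and with arbitrarily small loss in the rate and the overshoot (Theorem~\ref{T:max}). If it is exponentially stable in the Euclidean norm, the cost is governed by the \emph{fragment size} $s$ of the graph, which is roughly the size of the pieces into which the graph falls when a small fraction of its edges is cut. SSOS certificates with degree $O(s)$ and $O(s)$ variables per term always exist (Theorem~\ref{T:upper}). On every graph, neither order can be improved, even if the other parameter is left unrestricted (Theorem~\ref{T:lower}). In particular, dense SOS optimization of fixed degree is complete on exactly the same families of graphs as SSOS optimization of linear size.

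Section~\ref{S:prelim} introduces networks and certificates, and proves two lemmas on functions of few variables. The maximum norm is treated in Section~\ref{S:max}. Sections~\ref{S:upper} and~\ref{S:lower} contain the upper and lower bounds for the Euclidean norm. Examples follow in Section~\ref{S:examples}, and conclusions in Section~\ref{S:conclusion}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\label{S:prelim}

\subsection{Sparse polynomial networks}

Throughout, $\cG(\cV,\mathcal{E})$ is an undirected graph with nodes $\cV=\{1,\ldots,n\}$ and degrees at most $\Delta$, where $\Delta\geq2$. The ball $B_r(i)$ is the set of nodes at distance at most $r$ from $i$, so $|B_r(i)|\leq\Delta^{r+1}$. A node lies in at most $\Delta^{2(j-1)}$ connected sets of $j$ nodes, as one sees by walking around a spanning tree. For $\cC\subseteq\cV$ we write $x_\cC=(x_i)_{i\in\cC}$, and we set $\cD=[-1,1]^n$.

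\begin{definition}
The system $\dot x=f(x)$ is an \emph{$L$-network} on $\cG$ if each $f_i$ is a polynomial in $x_{B_1(i)}$ with $f_i(0)=0$, and both its degree and the sum of the absolute values of its coefficients are at most $L$. Let $\varphi(t,x)$ be its flow. Given $M\geq1$, $\lambda>0$ and $\nu\in\{2,\infty\}$, the network is \emph{$(M,\lambda)$-stable in $\ell^\nu$} if, for all $x\in\cD$ and $t\geq0$,
\begin{equation*}
\varphi(t,x)\in M\cD,\qquad
\|\varphi(t,x)\|_\nu\leq Me^{-\lambda t}\|x\|_\nu .
\end{equation*}
\end{definition}

Note that $|f_i(x)|\leq L\|x_{B_1(i)}\|_\infty$ on $\cD$. We write $\Lie W=f^\tr\nabla_xW$. Constants never depend on $n$, on $\cG$ or on the particular network.

\subsection{SOS and SSOS certificates on a box}

For $\cC\subseteq\cV$, let $\cT_d(\cC)$ be the cone of polynomials
\begin{equation*}
\sum_{I\subseteq\cC}\sigma_I(x_\cC)\prod_{i\in I}(1-x_i^2),
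\end{equation*}
where each $\sigma_I$ is SOS and each summand has degree at most $2d$. These polynomials are non-negative on $\cD$. For integers $k,d\geq1$, define
\begin{align*}
\SSOS_{k,2d}(\cG)&:=\sum_{|\cC|\leq k,\ \cC\text{ connected}}\cT_d(\cC),\\
\SOS_{k,2d}&:=\sum_{|\cC|\leq k}\cT_d(\cC).
\end{align*}
Thus $\SOS_{n,2d}$ is the dense cone. Membership in $\SSOS_{k,2d}(\cG)$ is an SDP with at most $n(2\Delta^2)^k$ Gram matrices of order at most $\binom{k+d}{d}$, so its size is linear in $n$ for fixed $k$ and $d$.

\subsection{Functions of few variables}

The polynomials to be certified vanish at the origin, so we must keep track of their lowest-order terms. Fix an integer $p\geq1$, let $y\in[-1,1]^k$, and put $S(y)=\sum_jy_j^{2p}$. For smooth functions $u,v$ with no Taylor terms of degree less than $2p$ at the origin, we write
\begin{equation*}
u\preceq v
\end{equation*}
if $u\leq v$ on $[-1,1]^k$ and the Taylor form of degree $2p$ of $v-u$ is SOS. This relation is transitive, and is preserved by sums and by integration over a parameter.

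Hurwitz's SOS proof of the arithmetic--geometric mean inequality~\cite{reznick} shows that $S\pm y^\alpha$ is SOS when $|\alpha|=2p$. Hence
\begin{equation}\label{E:hurwitz}
\pm y^\alpha\preceq S\quad\text{if }|\alpha|\geq2p .
\end{equation}
For $a>0$ and smooth $u,g$ that vanish at the origin, we deduce
\begin{align}
|g|\leq a\|y\|_\infty&\;\Rightarrow\;0\preceq g^{2p}\preceq a^{2p}S,\label{E:power}\\
|g|\leq \tfrac a2\|y\|_\infty&\;\Rightarrow\;2pu^{2p-1}g\preceq2pa\,u^{2p}+a4^{-p}S.\label{E:young}
\end{align}
Indeed, in~\eqref{E:power} the coefficients of the linear part of $g$ have absolute sum at most $a$, so those of its $2p$-th power have absolute sum at most $a^{2p}$. For~\eqref{E:young}, substitute $v=g/a$ in the binary form $2pu^{2p}+v^{2p}-2pu^{2p-1}v$, which is non-negative and therefore SOS, and use~\eqref{E:power}.

The first lemma is a uniform version of known representations of polynomials with finitely many zeros (cf.~\cite{marshall}). We derive it from the theorem of Scherer and Hol~\cite{scherer}: a symmetric polynomial matrix that is positive definite on $[-1,1]^k$ equals $Q_0+\sum_j(1-y_j^2)Q_j$ for some SOS matrices $Q_0,\ldots,Q_k$.

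\begin{lemma}\label{L:local}
Given $k,p,m,H$ and $\eta>0$, there is $d$ such that $\cT_d$ contains every polynomial $q$ in at most $k$ variables with $\deg q\leq m$, $|q|\leq H$ on the box, and $q\succeq\eta S$.
\end{lemma}

\begin{proof}
Fix the number of variables. Let $\mathcal K$ be the set of polynomials of degree at most $m$ such that $q\succeq\eta'S$ for some $\eta'>0$. By~\eqref{E:hurwitz}, it is open in the span of the monomials of degrees $2p,\ldots,m$.

Let $q\in\mathcal K$, and let $z(y)$ list the monomials of degree $p$. By openness, the lowest form of $q$ has a positive definite Gram matrix. Hence $q=z^\tr Q(y)z$ for a symmetric polynomial matrix $Q$ with $Q(0)$ positive definite. The matrix
\begin{equation*}
Q_\theta(y)=Q(y)+\theta\,(z^\tr z\,I-zz^\tr)
\end{equation*}
also satisfies $q=z^\tr Q_\theta z$. At any $y\neq0$ in the box we have $z^\tr Qz>0$, so $Q_\theta(y)$ is positive definite for large $\theta$. The sets on which $Q_\theta$ is positive definite are open, increase with $\theta$ and cover the box, so one of them contains it. The theorem of Scherer and Hol now gives $q\in\cT_d$ for some $d$.

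The polynomials in the statement form a compact subset of $\mathcal K$. Cover it by finitely many simplices with vertices in $\mathcal K$, and take the largest $d$ needed for a vertex.
\end{proof}

The second lemma is of the type used by Peet~\cite{peet}.

\begin{lemma}\label{L:approx}
Given $k,p,H$ and $\delta>0$, there is $m$ with the following property. If $W$ is a smooth function of at most $k$ variables whose derivatives of orders $0,\ldots,2p+1$ are bounded by $H$ on the box, then some polynomial $\tilde W$ of degree at most $m$ has the same Taylor terms as $W$ up to degree $2p$ and satisfies
\begin{equation*}
|\tilde W-W|\leq\delta\|y\|_\infty^{2p},\quad
\|\nabla(\tilde W-W)\|_1\leq\delta\|y\|_\infty^{2p-1}.
\end{equation*}
\end{lemma}

\begin{proof}
These functions $W$ form a precompact subset of $C^{2p}$, in which polynomials are dense. They can therefore be approximated in $C^{2p}$, to any given accuracy, by polynomials of a common degree. Subtract from the approximation the Taylor polynomial of degree $2p$ of the error. This multiplies the $C^{2p}$ error by at most a constant, and Taylor's theorem gives both bounds.
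\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A complete procedure for the maximum norm}
\label{S:max}

\subsection{The local programs}

Fix integers $r\geq2$ and $d\geq p\geq1$, a target overshoot $M'\geq 1$ and a target rate $\lambda'>0$. Put $N=\Delta^{r+1}$ and $S_i(x)=\sum_{j\in B_r(i)}x_j^{2p}$. At node $i$, we look for a polynomial $V_i$ in the variables $x_{B_{r-1}(i)}$ such that
\begin{equation}\tag{$\mathcal P_i$}\label{E:Pi}
\begin{aligned}
V_i-x_i^{2p}&\in\cT_d(B_r(i)),\\
(M')^{2p}S_i/N-V_i&\in\cT_d(B_r(i)),\\
S_i/N-(1+2p\lambda')V_i-\Lie V_i&\in\cT_d(B_r(i)).
\end{aligned}
\end{equation}
This SDP involves only the equations of the nodes in $B_{r-1}(i)$. The programs of different nodes have no decision variable in common.

\begin{proposition}\label{P:sound}
If~\eqref{E:Pi} is feasible for all $i$, then every solution satisfies $\|x(t)\|_\infty\leq M'e^{-\lambda't}\|x(0)\|_\infty$ for as long as it remains in $\cD$. In particular, this holds for all $t\geq0$ if $\|x(0)\|_\infty<1/M'$, or if $x(0)\in\cD$ and $\cD$ is forward invariant.
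\end{proposition}

\begin{proof}
Let $v(t)=\max_iV_i(x(t))$. The first two constraints give
\begin{equation*}
S_i/N\leq\|x\|_\infty^{2p}\leq v\leq(M')^{2p}\|x\|_\infty^{2p}.
\end{equation*}
For almost all $t$ we have $\dot v=\Lie V_i$ for a maximizing index $i$, and the third constraint gives $\dot v\leq-2p\lambda'v$.
\end{proof}

Adding the constraints also yields a single Lyapunov function $V=\sum_iV_i$, for which $V-\sum_ix_i^{2p}$ and $-\Lie V-2p\lambda'V$ belong to $\SSOS_{N,2d}(\cG)$.

\subsection{Localizing the flow}

Let $\Pi_i$ set to zero the coordinates outside $B_{r-1}(i)$, and define
\begin{equation*}
\psi_i(t,x)=\varphi_i(t,\Pi_ix),\qquad e_i=\Lie\psi_i-\partial_t\psi_i .
\end{equation*}
Then $\psi_i$ depends only on $t$ and $x_{B_{r-1}(i)}$, and $e_i$ only on $t$ and $x_{B_r(i)}$. The next lemma is a propagation estimate in the manner of Lieb and Robinson~\cite{lieb}.

\begin{lemma}\label{L:flow}
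Given $\Delta,L,M,T$ and $\delta>0$, there is $r\geq2$ such that, for every $L$-network whose solutions from $\cD$ remain in $M\cD$, and for all $t\in[0,T]$ and $x\in\cD$,
\begin{gather*}
|e_i|\leq\delta\|x_{B_r(i)}\|_\infty,\\
\|e\|_2\leq\delta\|x\|_2,\qquad\|\psi-\varphi\|_2\leq\delta\|x\|_2 .
\end{gather*}
Moreover, the derivatives of $\psi_i$ with respect to $x$ are bounded in terms of $L$, $M$, $T$ and their order.
\end{lemma}

\begin{proof}
On $M\cD$, the Jacobian of $f$ has the sparsity pattern of $\cG$ and absolute row sums at most $\Lambda=L^2M^L$. If $J(t)$ has these two properties and $\dot z=J(t)z$, the Peano--Baker series gives
\begin{equation}\label{E:LR}
|z_i(t)|\leq\sum_{m\geq0}\frac{(\Lambda T)^m}{m!}\,\|z_{B_m(i)}(0)\|_\infty .
\end{equation}
Put $a_m(i)=\|x_{B_m(i)}\|_\infty$, so that $\|a_m\|_2\leq\Delta^{(m+1)/2}\|x\|_2$.

The identity $\partial_t\varphi=(D_x\varphi)f$ shows that $e_i=z_i(t)$, where $z$ solves the variational equation along $\varphi(\cdot,\Pi_ix)$ with $z(0)=\Pi_if(x)-f(\Pi_ix)$. This vector vanishes on $B_{r-2}(i)$ and its entries are at most $2La_r(i)$ in modulus. Hence
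\begin{equation*}
|e_i|\leq2La_r(i)\sum_{m\geq r-1}\frac{(\Lambda T)^m}{m!}.
\end{equation*}
By the mean value theorem,~\eqref{E:LR} also applies to $z=\varphi(\cdot,x)-\varphi(\cdot,\Pi_ix)$, and gives
\begin{equation*}
|\varphi_i-\psi_i|\leq\sum_{m\geq r}\frac{(\Lambda T)^m}{m!}\,a_m(i).
\end{equation*}
The three estimates follow because $\sum_{m\geq r-1}(\Lambda T)^m\Delta^{m+1}/m!$ tends to zero as $r\to\infty$. Finally, each derivative of $f$, as a multilinear map for the maximum norm, is bounded on $M\cD$ in terms of $L$ and $M$. The last claim follows from the higher variational equations and Gronwall's inequality.
\end{proof}

\subsection{The converse theorem}

Our first main result is that the programs~\eqref{E:Pi} lose arbitrarily little, at a size that is the same for all networks with given constants.

\begin{theorem}\label{T:max}
Given $\Delta$, $L$, $M'>M\geq1$ and $\lambda>\lambda'>0$, there are $r,p,d$ such that~\eqref{E:Pi} is feasible at every node of every $L$-network that is $(M,\lambda)$-stable in $\ell^\infty$, for all $n$ and $\cG$.
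\end{theorem}

\begin{proof}
We first fix the radius, and then use a high power to absorb the volume of the ball. Put $\beta=(\lambda-\lambda')/3$, $\mu=\lambda-\beta$ and $T=\beta^{-1}\log(2M)$. Take $r$ from Lemma~\ref{L:flow} with $\delta=\beta e^{-\mu T}/2$. Fix $i$, and let
\begin{equation*}
u(t,x)=e^{\mu t}\psi_i(t,x),\qquad U(x)=\int_0^Tu(t,x)^{2p}\,dt .
\end{equation*}
Then $u(0,x)=x_i$ and $|u|\leq Me^{-\beta t}\|x_{B_r(i)}\|_\infty$. Moreover, $\Lie u=\partial_tu-\mu u+g$ with $|g|\leq\frac\beta2\|x_{B_r(i)}\|_\infty$. By~\eqref{E:power} and~\eqref{E:young},
\begin{align*}
\Lie U&=u(T,x)^{2p}-x_i^{2p}-2p\mu U+\int_0^T2pu^{2p-1}g\,dt\\
&\preceq-x_i^{2p}-2p(\lambda'+\beta)U+(1+\beta T)4^{-p}S_i .
\end{align*}
For $j\in B_{r-1}(i)$, applying~\eqref{E:young} to $f_j$ gives
\begin{equation}\label{E:Lx}
\Lie x_j^{2p}\preceq4pL\,x_j^{2p}+2L4^{-p}S_i .
\end{equation}
Set $\gamma=1+2p\lambda'$, $K=4pL+\gamma$ and $W=x_i^{2p}+KU$. If $2p\beta\geq1$, we obtain
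\begin{gather*}
x_i^{2p}\preceq W\preceq(1+KT)M^{2p}S_i,\\
\Lie W+\gamma W\preceq\big(2L+K(1+\beta T)\big)4^{-p}S_i .
\end{gather*}
Now $K$ grows linearly with $p$, whereas $N$ and $T$ do not depend on $p$. We can therefore fix $p$ so large that
\begin{equation*}
W\preceq\frac{(M')^{2p}}{2N}S_i,\qquad\Lie W+\gamma W\preceq\frac1{2N}S_i .
\end{equation*}

It remains to replace $W$ by a polynomial. Let $S_i'=\sum_{j\in B_{r-1}(i)}x_j^{2p}$. For any $\eta>0$, Lemmas~\ref{L:approx} and~\ref{L:flow} give a polynomial $\tilde W$ in $x_{B_{r-1}(i)}$, of uniformly bounded degree, such that
\begin{equation*}
\pm(\tilde W-W)\preceq\eta S_i',\qquad\pm\Lie(\tilde W-W)\preceq\eta LS_i .
\end{equation*}
Here we use that both differences have no Taylor terms up to degree $2p$. Put $V_i=\tilde W+2\eta S_i'$, so that $V_i-x_i^{2p}\succeq\eta S_i'$. By~\eqref{E:Lx}, $\Lie S_i'\preceq(4pL+2LN)S_i$. Hence, for a sufficiently small constant $\eta$, the other two polynomials in~\eqref{E:Pi} are $\succeq S_i/(4N)$. All three have at most $N$ variables and uniformly bounded degrees and values, so Lemma~\ref{L:local} provides $d$.
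\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sparse certificates for the Euclidean norm}
\label{S:upper}

For stability in $\ell^2$ we use Lyapunov conditions with quadratic margins, which are the exponential version of those in~\cite{zheng}. We say that a polynomial $V$ is a \emph{certificate in a cone} $\mathcal K$, with constant $\kappa$, if
\begin{equation}\label{E:cert}
V-x^\tr x,\quad\kappa\,x^\tr x-V,\quad-\Lie V-x^\tr x\;\in\;\mathcal K .
\end{equation}

\subsection{The fragment size of a graph}

For $\cS\subseteq\cU\subseteq\cV$, let $\partial_\cU(\cS)$ be the number of edges between $\cS$ and $\cU\setminus\cS$.

\begin{definition}
For $0<\varepsilon\leq1$, the \emph{fragment size} $s_\cG(\varepsilon)$ is the least $s$ such that every non-empty $\cU\subseteq\cV$ has a non-empty subset $\cS$ with $|\cS|\leq s$ and $\partial_\cU(\cS)\leq\varepsilon|\cS|$.
\end{definition}

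Clearly $1\leq s_\cG(\varepsilon)\leq n$. Boundedness of $s_\cG(\varepsilon)$ over a family of graphs, for every $\varepsilon$, is known as uniform local amenability or hereditary hyperfiniteness. The following lemma is a quantitative form of results of Elek~\cite{elek} and of Romero \textit{et al.}~\cite{romero}. We include a proof because we need the exact size of the parts.

\begin{lemma}\label{L:partition}
Given $\Delta$ and $0<\delta\leq1$, there is $\varepsilon>0$ such that every $\cG$ has a random partition into connected sets of at most $s_\cG(\varepsilon)$ nodes that cuts each edge with probability at most $\delta$.
\end{lemma}

\begin{proof}
Isolated nodes can be ignored. By the minimax theorem and continuity, it suffices to find, for positive edge weights of total $1$, one partition that cuts weight at most $\delta$. Let $\omega_v$ be the largest weight of an edge at $v$, so $\sum_v\omega_v\leq2$. Put $H=4\Delta/\delta$ and $\varepsilon=\delta e^{-H}/4$.

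Group the nodes according to $\lfloor\theta+H^{-1}\log\omega_v\rfloor$, with $\theta$ uniform in $[0,1]$. An edge $uv$ with $\omega_u\geq\omega_v$ contributes at most $\omega_v\log(\omega_u/\omega_v)/H\leq\omega_u/H$ to the expected weight between groups. For some $\theta$, this weight is thus at most $2\Delta/H=\delta/2$.

In each group $\cU$, repeatedly remove a set $\cS$ as in the definition of $s_\cG(\varepsilon)$. This cuts at most $\varepsilon|\cU|$ edges, each of weight at most $e^H\min_{v\in\cU}\omega_v$. Over all groups, the weight cut is at most $2\varepsilon e^H=\delta/2$. Finally, split the parts into connected components.
\end{proof}

\subsection{A Positivstellensatz with linear degree}

Certificates on a box are often built from products of univariate kernels~\cite{laurent}. Here the error of the kernel must vanish to second order at the origin. We achieve this by rounding only the coordinates that exceed a random threshold.

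A \emph{rounding rule} consists of a finite set $A\subset[-1,1]$ and functions $w_*$ and $w_a$, $a\in A$, that are non-negative on $[-1,1]$ and sum to $1$. It maps $x\in\cD$ to a random pair of vectors $(u,v)$. Independently for each $i$, we set $(u_i,v_i)=(a,0)$ with probability $w_a(x_i)$, and $(u_i,v_i)=(0,x_i)$ with probability $w_*(x_i)$. Given a finite list of rules, we pick one uniformly, use it for all coordinates, and define
\begin{equation*}
m_\alpha(x)=\begin{cases}\E[u^\alpha+v^\alpha],&|\alpha|=2,\\ \E[u^\alpha],&|\alpha|>2.\end{cases}
\end{equation*}

\begin{lemma}\label{L:round}
Given $R$ and $\delta>0$, there is a finite list of rounding rules with polynomial weights such that, for $x\in\cD$ and $2\leq|\alpha|\leq R$,
\begin{equation*}
|m_\alpha(x)-x^\alpha|\leq\delta\rho^2,\qquad\rho:=\max_{i:\,\alpha_i>0}|x_i| .
\end{equation*}
\end{lemma}

\begin{proof}
We start with continuous weights. Let $1/\beta$ be a large integer. For $\tau=1,\ldots,1/\beta$, use a partition of unity to obtain a rule with $w_*(\xi)=1$ for $|\xi|\leq\beta^{\tau+1}$, with $w_*(\xi)=0$ for $|\xi|\geq\beta^\tau$, and with $w_a(\xi)>0$ only if $|a-\xi|\leq\beta|\xi|$. Since $|u_i|\leq\min\{1,2|x_i|\}$ and $|v_i|\leq|x_i|$, the error is at most $6\rho^2$ for every outcome.

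At most three values of $\tau$ satisfy $\beta^{\tau+1}\leq\rho\leq\beta^{\tau-1}$, and together they contribute at most $18\beta\rho^2$. For the other values, consider the variables that occur in $x^\alpha$.
\begin{itemize}
\item If $\rho<\beta^{\tau+1}$, none is rounded. The error is $0$ if $|\alpha|=2$, and at most $\rho^3\leq\beta\rho^2$ otherwise.
\item If all have modulus at least $\beta^\tau$, all are rounded. The error is at most $((1+\beta)^R-1)\rho^2$.
\item If $\rho>\beta^{\tau-1}$ and one has modulus less than $\beta^\tau$, then $v^\alpha=0$, $|x^\alpha|\leq\beta\rho^2$ and $|u^\alpha|\leq4\beta\rho^2$.
\end{itemize}
The total is at most $\delta\rho^2/2$ for small $\beta$.

Now fix $\beta$. In each rule, $w_a(\xi)=\xi^2g_a(\xi)$ with $g_a$ continuous and non-negative. For small $\eta>0$, choose polynomials $\tilde g_a$ such that $\tilde g_a\geq0$ and $|\tilde g_a-(1-\eta)g_a|\leq\eta/|A|$ on $[-1,1]$. Then $\tilde w_a=\xi^2\tilde g_a$ and $\tilde w_*=1-\sum_a\tilde w_a$ form a rounding rule, and each weight has changed by $O(\eta\xi^2)$. So $m_\alpha$ changes by $O(\eta\rho^2)$, which is at most $\delta\rho^2/2$ for small $\eta$.
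\end{proof}

Call a polynomial \emph{$R$-local} if its degree and the moduli of its coefficients are at most $R$, and any two variables in a common monomial are at distance at most $R$ in $\cG$.

\begin{proposition}\label{P:psatz}
Given $\Delta$ and an integer $R$, there are $\varepsilon>0$ and an integer $C$ with the following property. If $q$ is $R$-local, $q(0)=0$ and $q\geq x^\tr x$ on $\cD$, then $q\in\SSOS_{k,2d}(\cG)$ with $k=d=Cs_\cG(\varepsilon)$.
\end{proposition}

\begin{proof}
Write $h=q-\frac12x^\tr x=\sum_\alpha c_\alpha x^\alpha$. This polynomial is non-negative on $\cD$ and vanishes at the origin. It therefore has no terms of degree less than $2$, and its quadratic part $h_2$ is SOS. Apply Lemmas~\ref{L:partition} and~\ref{L:round} with a constant $\delta$ to be fixed below. For $\cC\subseteq\cV$, let $\Pi_\cC$ set to zero the coordinates outside $\cC$, and put
\begin{equation*}
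q_\cC(x_\cC)=\E\big[h(\Pi_\cC u)+h_2(\Pi_\cC v)\big].
\end{equation*}
This is a sum of terms of the form $\sigma(x_\cC)\prod_{i\in\cC}w_{a_i}(x_i)$, where $a_i\in A\cup\{*\}$ and $\sigma$ is a non-negative constant plus an SOS quadratic form. A univariate polynomial that is non-negative on $[-1,1]$ equals $\sigma_0+(1-\xi^2)\sigma_1$ with $\sigma_0,\sigma_1$ SOS~\cite{powers}. Hence $q_\cC\in\cT_{C_1|\cC|}(\cC)$ for a constant $C_1$.

Let $\tilde q$ be the average, over the random partition, of the sum of $q_\cC$ over its parts. It belongs to the required cone, and
\begin{equation*}
\tilde q=\sum_\alpha c_\alpha\pi_\alpha m_\alpha ,
\end{equation*}
where $\pi_\alpha$ is the probability that the variables of $x^\alpha$ lie in one part. These variables can be connected by at most $R^2$ edges, so $\pi_\alpha\geq1-R^2\delta$ and $|x^\alpha-\pi_\alpha m_\alpha|\leq(R^2+1)\delta\rho^2$ on $\cD$.

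Assign each monomial of $h$ to one of its variables. Then
\begin{equation*}
q-\tilde q=\tfrac12x^\tr x+\sum_ig_i ,
\end{equation*}
where $g_i$ is the sum of the terms $c_\alpha(x^\alpha-\pi_\alpha m_\alpha)$ assigned to $x_i$. It is a polynomial in $x_{B_R(i)}$, and the number of these terms is bounded in terms of $\Delta$ and $R$. Put $N=\Delta^{R+1}$ and $S_i=\sum_{j\in B_R(i)}x_j^2$, and fix $\delta$ so that $|g_i|\leq S_i/(4N)$ on $\cD$. The degree of $g_i$ is then bounded by a constant. Since non-negative quadratic forms are SOS, $g_i+S_i/(2N)\succeq S_i/(4N)$ with $p=1$. Lemma~\ref{L:local} places this polynomial in $\cT_{C_2}(B_R(i))$ for a constant $C_2$. What remains, $\frac12x^\tr x-\sum_iS_i/(2N)$, is a non-negative combination of the $x_j^2$.
\end{proof}

\subsection{The converse theorem}

\begin{theorem}\label{T:upper}
Given $\Delta,L,M,\lambda$, there are $\varepsilon,\kappa$ and $C$ such that every $L$-network on $\cG$ that is $(M,\lambda)$-stable in $\ell^2$ has a certificate~\eqref{E:cert} in $\SSOS_{k,2d}(\cG)$ with
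\begin{equation*}
k=d=C\,s_\cG(\varepsilon).
\end{equation*}
\end{theorem}

\begin{proof}
Choose $T$ with $Me^{-\lambda T}\leq1/4$, and apply Lemma~\ref{L:flow} with $\delta\leq1/4$ such that $2T(M+1)\delta\leq1/4$. Put $K=12L\Delta+6$ and $W=\sum_iW_i$, where
\begin{equation*}
W_i=3x_i^2+K\int_0^T\psi_i(t,x)^2\,dt .
\end{equation*}
On $\cD$ we have $\|f\|_2\leq L\Delta\|x\|_2$, $\|\psi\|_2\leq(M+1)\|x\|_2$ and $\|\psi(T,x)\|_2\leq\frac12\|x\|_2$. Therefore
\begin{align*}
\Lie W&=6x^\tr f+K\Big(\|\psi(T,x)\|_2^2-x^\tr x+2\int_0^T\psi^\tr e\,dt\Big)\\
&\leq(6L\Delta-K/2)\,x^\tr x=-3x^\tr x .
\end{align*}
Also $3x^\tr x\leq W\leq(\kappa-2)x^\tr x$ with $\kappa=5+KT(M+1)^2$.

Use Lemma~\ref{L:approx} with $p=1$ to replace each $W_i$ by a polynomial in $x_{B_{r-1}(i)}$, and let $V$ be the sum of these polynomials. Each node lies in at most $\Delta^{r+1}$ of the balls $B_r(i)$, so a constant accuracy ensures that $|V-W|$ and $|\Lie V-\Lie W|$ are at most $x^\tr x$ on $\cD$. The three polynomials in~\eqref{E:cert} then vanish at the origin, are at least $x^\tr x$ on $\cD$, and are $R$-local for a constant $R$. Proposition~\ref{P:psatz} completes the proof.
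\end{proof}

The resulting SDP has size $n\,2^{O(s_\cG(\varepsilon))}$. It is set up from the connected sets of $\cG$, so the partitions in the proof need not be computed.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Relating sparse to dense certificates}
\label{S:lower}

One might expect dense certificates to succeed with a much lower degree than that of Theorem~\ref{T:upper}. We now show that in the worst case they do not, on any graph. We use parity equations with the structure of an expander code~\cite{sipser} to build a stable network that appears, to certificates of low degree, to have a second equilibrium. The linear functional in the last step is that of Grigoriev~\cite{grigoriev} and Schoenebeck~\cite{schoenebeck}.

\begin{theorem}\label{T:lower}
Given $\Delta$ and $\varepsilon$, there are $L$ and $\lambda,c>0$ such that every $\cG$ carries an $L$-network with the following properties. It is $(1,\lambda)$-stable in $\ell^2$, but if
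\begin{equation*}
V-\eta\sum_ix_i^{2p},\quad-\Lie V-\eta\sum_ix_i^{2p}\;\in\;\SOS_{k,2d}
\end{equation*}
for some polynomial $V$, some $\eta>0$ and some $p\geq1$, then
\begin{equation*}
\min\{k,d\}\geq c\,s_\cG(\varepsilon).
\end{equation*}
\end{theorem}

\begin{proof}
If $s_\cG(\varepsilon)=1$, take $\dot x=-x$. Otherwise put $s=s_\cG(\varepsilon)-1$. There is a non-empty $\cU\subseteq\cV$ such that $\partial_\cU(\cS)\geq\varepsilon|\cS|$ for all $\cS\subseteq\cU$ with $|\cS|\leq s$. We set $\dot x_i=-x_i$ for $i\notin\cU$, and work from now on in the subgraph induced by $\cU$.

\paragraph{Walks}
Let $\Gamma$ be the Laplacian of this subgraph, and let $P=I-\Gamma/(2\Delta)$, which has eigenvalues in $[0,1]$. If $g\in\mathbb R^\cU$ has at most $s$ non-zero entries, then summing over the level sets of $g^2$ and using the Cauchy--Schwarz inequality gives Cheeger's bound
\begin{equation*}
\varepsilon\|g\|_2^2\leq\sum_{\text{edges }uv}|g_u^2-g_v^2|\leq(2\Delta\,g^\tr\Gamma g)^{1/2}\|g\|_2 .
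\end{equation*}
Hence $\|Pg\|_2^2\leq g^\tr Pg\leq\theta\|g\|_2^2$, where $\theta=1-\varepsilon^2/(4\Delta^2)$. Fix an integer $t$ with $\theta^{t/2}\leq1/100$, and so large that $D=(2\Delta)^t$ satisfies $2^{D/10}\geq8\Delta^2$. In particular, $D\geq50$.

Add loops so that a walk has $2\Delta$ choices at every node. In what follows, a \emph{walk} has $t$ steps in this multigraph. Exactly $D$ walks start at each node, $D$ end there, and at most $J=(t+1)D$ visit it. The number of walks with both ends in $\cS$ is $D\,\mathbf 1_\cS^\tr P^t\mathbf 1_\cS$. If $|\cS|\leq s/D$, then $P^j\mathbf 1_\cS$ has at most $s$ non-zero entries for each $j\leq t$, so
\begin{equation}\label{E:inside}
\text{at most }D|\cS|/100\text{ walks have both ends in }\cS .
\end{equation}

\paragraph{Parity equations}
Let $F$ be a $\lceil0.6D\rceil\times D$ matrix over $\mathbb F_2$ such that every non-empty sum of its rows has at least $D/20$ ones. A random matrix fails to have this property with probability at most $2^{\lceil0.6D\rceil-0.71D}<1$. Attach a bit to each walk, and let $z$ be the vector of all bits. At each node $u$, impose the equations
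\begin{equation}\label{E:parity}
Fz_{\mathrm{out}(u)}=b_u^+,\qquad Fz_{\mathrm{in}(u)}=b_u^-
\end{equation}
on the walks that start and end at $u$, respectively.

A \emph{label} of $u$ assigns bits to the walks that visit $u$. Call $\cS$ \emph{solvable} if its nodes have labels that satisfy their own equations~\eqref{E:parity}, with adjacent nodes of $\cS$ agreeing on their common walks. We claim that the right-hand sides can be chosen so that
\begin{equation}\label{E:solvable}
\cS\text{ solvable}\quad\Rightarrow\quad|\cS|\leq10t\,\partial_\cU(\cS).
\end{equation}
It suffices to treat connected sets. Choose all $b_u^\pm$ independently and uniformly, and let $\cS$ be connected with $|\cS|>10t\,\partial_\cU(\cS)$. At most $tD\,\partial_\cU(\cS)\leq D|\cS|/10$ walks end in $\cS$ without being contained in it. If $\cS$ is solvable, every walk contained in $\cS$ has the same bit at both ends, so $(b_u^\pm)_{u\in\cS}$ is determined by at most $1.1D|\cS|$ bits. This vector has at least $1.2D|\cS|$ entries. The event that $\cS$ is solvable thus has probability at most $2^{-D|\cS|/10}\leq(8\Delta^2)^{-|\cS|}$, and it depends only on the right-hand sides at $\cS$.

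Give this event the weight $\zeta_\cS=(4\Delta^2)^{-|\cS|}$. The weights of the connected sets that contain a given node sum to at most $1/2$, so
\begin{equation*}
\zeta_\cS\prod_{\cS':\,\cS'\cap\cS\neq\emptyset}(1-\zeta_{\cS'})\geq(8\Delta^2)^{-|\cS|}.
\end{equation*}
By the Lov\'asz local lemma~\cite[Lemma~5.1.1]{alon}, if the probability of each event is at most the left-hand side, then all the events can be avoided. This proves~\eqref{E:solvable}.

\paragraph{The network}
Encode the labels of each node by distinct numbers $\frac12+j2^{-J-1}$, $0\leq j<2^J$. Let $\mathcal N_u=B_1(u)\cap\cU$. Let $Y_u\subset\mathbb R^{\mathcal N_u}$ encode the labellings in which the label of $u$ satisfies~\eqref{E:parity} and agrees with that of each neighbour. Define
\begin{equation*}
\dot x_u=-x_u\,g_u(x),\qquad g_u(x)=\prod_{y\in Y_u}\|x_{\mathcal N_u}-y\|_2^2 .
\end{equation*}
Since $|Y_u|\leq2^{J(\Delta+1)}$, this is an $L$-network for a constant $L$. No $|x_u|$ increases, so $\cD$ is forward invariant. Moreover, there is a constant $\gamma\in(0,1)$ such that $g_u(x)<\gamma$ only if $x_{\mathcal N_u}$ is within $2^{-J-3}$ of $Y_u$.

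Given $x\in\cD$, let $\cS=\{u\in\cU:g_u(x)<\gamma\}$. Rounding to the nearest labels shows that $\cS$ is solvable, and every neighbour $v$ of a node in $\cS$ has $x_v\geq1/4$. By~\eqref{E:solvable},
\begin{equation*}
\sum_{u\in\cS}x_u^2\leq10t\,\partial_\cU(\cS)\leq160t\Delta\sum_{v\in\cU\setminus\cS}x_v^2 .
\end{equation*}
Since $g_v\geq\gamma$ on $\cU\setminus\cS$, we get $x^\tr f(x)\leq-\lambda x^\tr x$ with $\lambda=\gamma/(1+160t\Delta)$. So the network is $(1,\lambda)$-stable in $\ell^2$.

\paragraph{Absence of small certificates}
Let $\xi$ be a subset of the scalar equations in~\eqref{E:parity}, and let $|\xi|$ be the number of nodes from which they are taken. Their sum reads $\sum_{\omega\in A(\xi)}z_\omega=b(\xi)$ for some set of walks $A(\xi)$. The equations taken from one node contribute at least $D/20$ occurrences of walks. Two occurrences can cancel only if the walk has both ends among these nodes. By~\eqref{E:inside},
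\begin{equation}\label{E:expand}
|\xi|\leq s/D\;\Rightarrow\;|A(\xi)|\geq\big(\tfrac1{20}-\tfrac2{100}\big)D|\xi|\geq|\xi| .
\end{equation}

Put $w=\lfloor s/(2D)\rfloor$ and $\ell=\min\{k,d\}$. Suppose, for a contradiction, that
\begin{equation}\label{E:small}
2J\ell+(\Delta+1)J+3D\leq w .
\end{equation}
Call a set $A$ of at most $w$ walks \emph{derivable} if $A=A(\xi)$ with $|\xi|\leq w$. Applying~\eqref{E:expand} to a symmetric difference $\xi\oplus\xi'$ shows that $\xi$ is unique. It also shows that, if $A$ and $A'$ are derivable and $|A\oplus A'|\leq w$, then $A\oplus A'$ is derivable through $\xi\oplus\xi'$.

Let $\chi_A(z)=(-1)^{\sum_{\omega\in A}z_\omega}$. The \emph{degree} of a function of $z$ is the largest $|A|$ in its expansion in these characters. On functions of degree at most $w$, define a linear functional by $\pE\chi_A=(-1)^{b(\xi)}$ if $A$ is derivable, and $\pE\chi_A=0$ otherwise. It has two properties.

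First, $\pE h^2\geq0$ if $\deg h\leq w/2$. Indeed, derivability of $A\oplus A'$ is an equivalence relation on sets of at most $w/2$ walks, and the matrix $(\pE\chi_A\chi_{A'})$ is block diagonal with respect to its classes. On the class of $A_0$, its entries are $\pE\chi_{A\oplus A_0}\,\pE\chi_{A'\oplus A_0}$, so it is positive semidefinite.

Second, if $\xi$ is a single equation and $\deg h\leq w-D$, then $\pE[h\chi_{A(\xi)}]=(-1)^{b(\xi)}\pE h$. Let $I_u(z)$ be the indicator that all equations at $u$ hold. It is a product of factors $\frac12(1+(-1)^{b(\xi)}\chi_{A(\xi)})$, which together involve at most $2D$ bits. Hence $\pE[hI_u]=\pE h$ if $\deg h\leq w-3D$.

Now substitute $x=X(z)$, where $X_u(z)$ encodes the label that $z$ gives to $u\in\cU$, and $X_i=0$ for $i\notin\cU$. Each $X_u$ depends on at most $J$ bits, and a non-negative function is the square of a function of the same bits. Applying this to the factors $1-X_i^2$ if $\ell=d$, and to the whole of each term if $\ell=k$, we see that every element of $\SOS_{k,2d}$ becomes a sum of squares of functions of degree at most $J\ell$. So $\pE$ is non-negative on it. For the same reason, $\pE X_u^{2p}\geq4^{-p}$ for $u\in\cU$.

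Each monomial of $V$ contains at most $2\ell$ variables, so $h_u=(x_u\,\partial V/\partial x_u)(X)$ has degree at most $2J\ell$. Labels that come from the same $z$ agree, so $g_u(X)I_u=0$ identically. By~\eqref{E:small} and the second property,
\begin{equation*}
-\pE[\Lie V(X)]=\sum_{u\in\cU}\pE[h_u\,g_u(X)\,I_u]=0 .
\end{equation*}
Thus $\pE$ is negative on $-\Lie V-\eta\sum_ix_i^{2p}$, a contradiction. Hence~\eqref{E:small} fails. Since $\ell\geq1$, and $J$ and $D$ depend only on $\Delta$ and $\varepsilon$, this gives $\ell\geq c\,s_\cG(\varepsilon)$.
\end{proof}

Note that $x^\tr x$ is a Lyapunov function for this network. The obstruction lies in certifying that it, or any other candidate, decreases strictly. Theorems~\ref{T:upper} and~\ref{T:lower} together give the following equivalence.

\begin{corollary}\label{C:equiv}
For a family of graphs with degrees at most $\Delta$, the following statements are equivalent.
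\begin{enumerate}
\item For each $\varepsilon$, $s_\cG(\varepsilon)$ is bounded over the family.
\item For all $L,M,\lambda$ there are $k,d,\kappa$ such that every $L$-network on the family that is $(M,\lambda)$-stable in $\ell^2$ has a certificate in $\SSOS_{k,2d}(\cG)$.
\item For all $L,M,\lambda$ there is $d$ such that every such network has a certificate in the dense cone $\SOS_{n,2d}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{T:upper} gives 1)$\,\Rightarrow\,$2), inclusion of the cones gives 2)$\,\Rightarrow\,$3), and Theorem~\ref{T:lower} gives 3)$\,\Rightarrow\,$1).
\end{proof}

The same dividing line was recently found for linear operators: the maximal and reduced uniform Roe algebras of a space of bounded geometry coincide exactly when it has property~A~\cite{deng} (see also~\cite{fu}), which is the counterpart of statement~1) for infinite spaces~\cite{elek}. Table~\ref{Tab:summary} collects our results.

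\begin{table}[t]
\centering
\caption{Worst-case size of Lyapunov certificates for fixed network and stability constants. In the second row, the upper and lower bounds hold with the quantifiers of Theorems~\ref{T:upper} and~\ref{T:lower}.}
\label{Tab:summary}
\begin{tabular*}{\linewidth}{@{\extracolsep{\fill}}clcc}
\toprule
Norm & Bounded-degree graph & Variables $k$ & Degree $2d$\\
\midrule
$\ell^\infty$ & any & $O(1)$ & $O(1)$\\
$\ell^2$ & any & $\Theta(s_\cG)$ & $\Theta(s_\cG)$\\
$\ell^2$ & chain, lattice, planar & $O(1)$ & $O(1)$\\
$\ell^2$ & expander & $\Theta(n)$ & $\Theta(n)$\\
\bottomrule
\end{tabular*}
\end{table}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
\label{S:examples}

\subsection{Chains}

After a rescaling of the box, the systems $\dot x_i=f_i(x_{i-1},x_i,x_{i+1})$ studied in~\cite{zheng} are networks on a path. The first $\lceil1/\varepsilon\rceil$ nodes of any set $\cU$ are joined to the rest of $\cU$ by at most one edge, so $s_\cG(\varepsilon)\leq\lceil1/\varepsilon\rceil$. The connected sets of $k$ nodes are intervals, that is, the maximal cliques of a banded chordal pattern. By Theorem~\ref{T:upper}, the banded Lyapunov functions of~\cite{zheng} become complete once their bandwidth and degree are raised to values that depend on $L,M,\lambda$ but not on $n$.

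Suppose further that all $f_i$ are the same polynomial, that $x_0=x_{n+1}=0$, and that $\cD$ is forward invariant for every $n$. For fixed parameters, only finitely many different programs~\eqref{E:Pi} arise as $i$ and $n$ vary. By Proposition~\ref{P:sound} and Theorem~\ref{T:max}, the chains of all lengths are stable in $\ell^\infty$ with common constants if and only if these finitely many SDPs are feasible for some $r,p,d,M',\lambda'$.

\subsection{Lattices and planar graphs}

If $\cU$ can be partitioned by cutting at most $\varepsilon|\cU|/2$ edges, then some part $\cS$ has $\partial_\cU(\cS)\leq\varepsilon|\cS|$. Randomly shifted cubes thus give $s_\cG(\varepsilon)\leq\lceil2m/\varepsilon\rceil^m$ for subgraphs of the lattice $\mathbb Z^m$. For trees and planar graphs of bounded degree, recursive use of separators~\cite{lipton} also bounds $s_\cG(\varepsilon)$ independently of $n$. SSOS programs of linear size are therefore complete on all these graphs, even though the largest clique in a chordal extension of a planar grid grows with $n$.

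\subsection{Expanders}

If $\partial_\cV(\cS)>\varepsilon|\cS|$ whenever $1\leq|\cS|\leq n/2$, then $s_\cG(\varepsilon)>n/2$. Fragment sizes never exceed $n$. For the constants of Theorem~\ref{T:lower}, the worst-case degree of a certificate~\eqref{E:cert} is therefore $\Theta(n)$ on every such graph, whether the certificate is sparse or dense. On the same graphs, stability in $\ell^\infty$ has certificates of bounded degree.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{S:conclusion}

We have given a general way to pass from sparse polynomial dynamics to sparse SOS conditions, and determined when it is complete. Exponential stability in the maximum norm can always be certified node by node, with SDPs whose size is independent of the size of the network. In the Euclidean norm, the worst-case degree and number of variables per term are set by the fragment size of the graph, and dense certificates do not lower the order of the degree.

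Our results describe how the cost scales with the network. The constants in the upper bounds come partly from compactness and may be very large, and we have not tested the programs numerically. Finding their true dependence on the decay rate and the overshoot is a natural next step, as is the treatment of networks with hubs of unbounded degree.

\end{document}
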